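# Which Multinomial Logit Links Have an Unrestricted Design Space?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multinomial logistic model with $J$ categories is built from $J-1$ log ratios of sums of category probabilities. For three of the four classical choices every linear predictor is feasible, while for cumulative logits only parallel slopes guarantee positive probabilities. We determine what happens for every identifiable choice. The slope vectors that never lead to infeasible probabilities form a subspace, which we describe by explicit equations with coefficients $0,\pm1$ and compute in polynomial time. They are also exactly the directions of bounded Fisher information. Locally D-optimal designs exist for all parameter values and all compact regions if and only if the slopes of the model are confined to this subspace. We further show that every linear predictor is feasible if and only if no set of $s$ categories retains $s$ of the logits, a condition decided by a single determinant. For ordinal responses, we identify all links of adjacent intervals that admit proportional odds without restricting the design space.

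## 1 Introduction

When an experiment has three or more response categories, the experimenter must decide which odds to model. In the trauma trial of Chuang-Stein and Agresti (1997), whose five outcomes range from death to good recovery, one could compare death with survival, each outcome with the next, or the two outcomes on either side of a cut point. This choice affects the design as well as the interpretation. With some systems of odds, a dose that can be administered corresponds to no probability distribution at all.

Bu, Majumdar and Yang (2020), following Glonek and McCullagh (1995) and Zocchi and Atkinson (1999), studied D-optimal designs for models of the form $\mathbf C^T\log(\mathbf L\pi)=\mathbf X\theta$. They considered four matrices $\mathbf L$, corresponding to baseline-category, adjacent-categories, continuation-ratio and cumulative logits. Each was combined with proportional odds (*po*), non-proportional odds (*npo*) or partial proportional odds (*ppo*). By their Theorem 5.1, the first three links place no restriction on the design space. The cumulative link does, although the restriction disappears under the *po* assumption of McCullagh (1980). In a separate calculation (their Section S.3), they found that a Jacobian determinant equals $\prod_j\pi_j^{-1}$ for the same three links and takes another value for the fourth.

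The closest later work is by Wang, Tong and Yang (2025), who allow general ratios of linear functions of the probabilities. They prove that all parameters are feasible provided an explicit inverse formula is positive for every argument. They verify this hypothesis for six families of models and describe the feasible sets of two cumulative families (their Theorems 3.4 to 3.6). Inverse formulae for such ratios also occur in compositional data analysis (Greenacre, 2020). For the different class of marginal log-linear parameters, variation independence was characterized by Bergsma and Rudas (2002). These results do not say which matrices $\mathbf L$ behave like the first three links, or which can be repaired, like the fourth, by constraining the slopes.

The aim of this paper is to answer both questions for an arbitrary nonnegative $\mathbf L$. The answer depends on what happens to the logits when we condition on a subset of the categories. Some of them may then become functionally dependent, and each dependence imposes linear equations on the slopes. We show that (i) these equations are necessary and sufficient for an unrestricted design space, for bounded information along the slope, and for the guaranteed existence of D-optimal designs; (ii) at most $J(J-1)$ subsets need to be examined; and (iii) there are no such equations exactly when the Jacobian determinant is $\pm\prod_j\pi_j^{-1}$. Thus the two calculations of Bu et al. (2020) express the same property.

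Section 2 introduces general links. Section 3 characterizes the admissible slopes, and Section 4 treats the links for which every slope is admissible. Section 5 applies the results to D-optimal designs and ordinal responses, and Section 6 contains a discussion. The proofs of the theorems are given in the Appendix.

## 2 General Logit Links and Their Fisher Information Matrix

Let $J\ge2$, and let $\pi=(\pi_1,\ldots,\pi_J)^T$ range over the probability vectors with positive entries. A *link* consists of nonzero, nonnegative vectors $a_k,b_k\in\mathbb R^J$, which define the logits
$$
\eta_k(\pi)=\log\frac{a_k^T\pi}{b_k^T\pi},\qquad k=1,\ldots,J-1. \tag{1}
$$
In the notation of Bu et al. (2020), $\mathbf L$ has rows $a_1^T,\ldots,a_{J-1}^T,b_1^T,\ldots,b_{J-1}^T,\mathbf 1^T$, and $\mathbf C^T\log(\mathbf L\pi)=(\eta_1,\ldots,\eta_{J-1},\log \mathbf 1^T\pi)^T$. We denote the supports of $a_k$ and $b_k$ by $A_k$ and $B_k$. When these vectors are indicators, we write the logit as $A_k|B_k$. For example, $1|23$ stands for $\log\{\pi_1/(\pi_2+\pi_3)\}$.

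Let $M(\eta)$ be the $(J-1)\times J$ matrix with rows $(a_k-e^{\eta_k}b_k)^T$. Then (1) is equivalent to $M(\eta)\pi=0$. The derivative of $\eta$ with respect to $\log\pi$ is
$$
N(\pi)=\operatorname{diag}\{1/a_k^T\pi\}\,M(\eta(\pi))\operatorname{diag}(\pi). \tag{2}
$$
Its $k$th row is the difference of the probability vectors $(a_{kj}\pi_j/a_k^T\pi)_j$ and $(b_{kj}\pi_j/b_k^T\pi)_j$, so $N\mathbf 1=0$.

Put $\mathbf D=\operatorname{diag}(\mathbf L\pi)$. The matrix $\mathbf C^T\mathbf D^{-1}\mathbf L\operatorname{diag}(\pi)$ is $N$ with the row $\pi^T$ appended. Since $N\mathbf 1=0$, replacing this row by $(0,\ldots,0,1)$ does not change the determinant. Therefore
$$
\det(\mathbf C^T\mathbf D^{-1}\mathbf L)=\delta(\pi)\prod_{j=1}^J\pi_j^{-1}, \tag{3}
$$
where $\delta(\pi)$ is the determinant of the first $J-1$ columns of $N(\pi)$.

We call the link *identifiable* if $\pi\mapsto\eta(\pi)$ is one-to-one. This holds exactly when $M(\eta(\pi))$ always has a one-dimensional kernel, that is, when $\delta$ never vanishes. In that case the *feasible set* $\mathcal E=\{\eta(\pi)\}$ is open and connected, and $\pi$ is a smooth function of $\eta\in\mathcal E$. The Fisher information for $\eta$ in one observation is the positive definite matrix
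$$
U(\eta)=\Big(\frac{\partial\pi}{\partial\eta^T}\Big)^T\operatorname{diag}(\pi)^{-1}\frac{\partial\pi}{\partial\eta^T}.
$$
The inverse of $\mathbf C^T\mathbf D^{-1}\mathbf L$ is $(\partial\pi/\partial\eta^T,\ \pi)$, whose Gram matrix with respect to $\operatorname{diag}(\pi)^{-1}$ is $\operatorname{diag}(U,1)$. Hence
$$
\det U=\delta(\pi)^{-2}\prod_{j=1}^J\pi_j. \tag{4}
$$

For a regression model $\eta(x)=X(x)\theta$, the *design space* is $\mathcal X=\{x:\eta(x)\in\mathcal E\}$. An approximate design with weights $w_i$ at settings $x_i\in\mathcal X$ has information matrix
$$
F=\sum_iw_i\,X(x_i)^TU(\eta(x_i))X(x_i).
$$

## 3 Admissible Slopes

Changing a factor with slope vector $v\in\mathbb R^{J-1}$ moves the linear predictor along a line parallel to $v$. We call $v$ *admissible* if it belongs to the linear subspace
$$
\Lambda=\{v:\ \eta+\tau v\in\mathcal E\ \text{ for all }\eta\in\mathcal E,\ \tau\in\mathbb R\}.
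$$
The set $\mathcal E$ need be neither polyhedral nor convex, so we seek a description of $\Lambda$ directly in terms of $\mathbf L$.

Let $S$ be a nonempty set of categories. Logit $k$ *survives* on $S$ if $S$ meets both $A_k$ and $B_k$. Thus the surviving logits are those that remain defined conditionally on a response in $S$. We denote their set by $K(S)$.

A *subsystem* is a pair $(K,S)$ with $K\subseteq K(S)$, in which the vectors $a_k,b_k$, $k\in K$, are restricted to the coordinates in $S$. Let $\rho(K,S)$ be the dimension of their span. A subsystem is a *circuit* if $K$ is minimal among the nonempty subsets of $K(S)$ satisfying
$$
\rho(K,S)\le|K|.
$$
By Lemma A.1, the circuits are the minimal sets of logits that are functionally dependent on $S$.

To each circuit we attach a directed graph. Divide its $2|K|$ vectors, listed with repetitions, into the smallest classes such that every minimal linearly dependent sublist lies within one class. The classes are the vertices. Logit $k$ is an edge, possibly a loop, from the class $[a_k]$ to the class $[b_k]$. We say that $v$ is *balanced* on the circuit if some function $y$ on the classes satisfies
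$$
v_k=y([a_k])-y([b_k]),\qquad k\in K. \tag{5}
$$
Equivalently, the signed sum of the $v_k$ around every cycle of the graph is zero.

**Theorem 3.1.** *For an identifiable link and $v\in\mathbb R^{J-1}$, the following are equivalent:*

1. *$v\in\Lambda$;*
2. *$v$ is balanced on every circuit;*
3. *$\sup_{\eta\in\mathcal E}v^TU(\eta)v<\infty$.*

*In this case the supremum is at most $\frac14(2^{J-1}-1)^2\|v\|_\infty^2$.*

In particular, $\Lambda$ is defined by equations with coefficients $0,\pm1$, whatever the entries of $\mathbf L$. The bound on the information does not depend on these entries either.

**Example 3.1.** On $S=\{k,k+2\}$, the cumulative logits $k$ and $k+1$ both reduce to $\{k\}|\{k+2\}$. They form a circuit whose graph consists of two parallel edges, so $v_k=v_{k+1}$. These are the proportional odds equations.

Other links give other equations. For $J=4$ and the logits $1|24,\ 2|34,\ 14|3$, the set $S=\{1,2,3\}$ gives a triangle and the equation $v_1+v_2=v_3$. Solving (1) confirms that $\mathcal E=\{\eta:\eta_1+\eta_2<\eta_3\}$. Here $\Lambda$ has dimension two but excludes proportional odds.

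For the logits $12|4,\ 13|4,\ 23|4$, the vector $\eta$ is feasible exactly when $e^{\eta_1},e^{\eta_2},e^{\eta_3}$ are the sides of a nondegenerate triangle. This feasible set is not convex, and $\Lambda=\mathbb R\mathbf 1$. $\Box$

Condition 2 involves exponentially many subsystems, but most are redundant. For a category $j$ and a logit $k$, let $S(j,k)$ be the set of categories $i$ such that $\pi_i/\pi_j$, as a function of $\eta\in\mathcal E$, depends on $\eta_k$.

**Theorem 3.2.** *For an identifiable link, consider those sets $S=S(j,k)$ on which there is exactly one circuit $(K,S)$. A vector belongs to $\Lambda$ if and only if it is balanced on these circuits, of which there are at most $J(J-1)$. If $\mathbf L$ is rational, a basis of $\Lambda$ can be computed in deterministic polynomial time.*

## 4 Determinant of the Fisher Information Matrix

We now characterize the links for which every linear predictor is feasible. Identifiability is not assumed here; it is part of the conclusion.

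**Theorem 4.1.** *Every link satisfies*
$$
|\det(\mathbf C^T\mathbf D^{-1}\mathbf L)|\le\prod_{j=1}^J\pi_j^{-1}. \tag{6}
$$
*Moreover, the following are equivalent:*

1. *every $\eta\in\mathbb R^{J-1}$ equals $\eta(\pi)$ for some $\pi$;*
2. *$|K(S)|\le|S|-1$ for every nonempty set $S$ of categories;*
3. *equality holds in (6) for one $\pi$;*
4. *equality holds in (6) for every $\pi$;*
5. *the link is identifiable and $U$ is bounded on $\mathcal E$.*

*Under these conditions, every diagonal entry of $U$ is at most $1/4$.*

For a 0–1 matrix $\mathbf L$, one may take $\pi$ uniform, so a single rational determinant decides the question. By (4), identifiable links satisfy $\det U\ge\prod_j\pi_j$, with equality precisely for the links of Theorem 4.1. There is also a gap: the information about each single logit never exceeds $1/4$, or else the information about some logit is unbounded.

**Remark 4.1.** Condition 2 says that the matrix with signs $+$ on $A_k$ and $-$ on $B_k$ is *mixed dominating* (Fischer and Shapiro, 1996). At size $(J-1)\times J$, this is an *S-matrix* of sign-solvability theory (Klee, Ladner and Manber, 1984). The implication from 2 to 1 follows from that theory, and (6) is a case of an inequality of Schinzel (1978). The converse implication needs a separate argument, because $M(\eta)$ has only one free magnitude in each row.

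The decomposition theorem of Fischer, Morris and Shapiro (1997) then lists all these links recursively. Divide the categories into two nonempty groups and take such a link on each. Then add one logit comparing a nonempty subset of the first group with a nonempty subset of the second. $\Box$

**Remark 4.2.** Condition 1 is unaffected if each $\eta_k$ is transformed by an increasing bijection of $\mathbb R$. Hence condition 2 also decides feasibility for probit, complementary log-log and mixed links. In the framework of Wang et al. (2025), under their Assumption 1, it is necessary and sufficient for their Assumptions 3 and 4 to hold together. $\Box$

## 5 D-optimal Designs

### 5.1 Design space and existence of D-optimal designs

Consider a main-effects model with $d\ge1$ factors,
$$
\eta(x)=\beta_0+x_1\beta_1+\cdots+x_d\beta_d,\qquad \beta_0\in\mathbb R^{J-1},\quad\beta_s\in W_s, \tag{7}
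$$
where $W_1,\ldots,W_d$ are given nonzero subspaces of $\mathbb R^{J-1}$. The parameter $\theta$ consists of $\beta_0$ and the coordinates of each $\beta_s$ in a basis of $W_s$. A *po* factor has $W_s=\mathbb R\mathbf 1$, an *npo* factor has $W_s=\mathbb R^{J-1}$, and a *ppo* model has factors of both kinds. Other subspaces allow partially equal slopes, as in Wang et al. (2025).

**Theorem 5.1.** *For model (7) with an identifiable link, the following are equivalent:*

1. *$W_s\subseteq\Lambda$ for $s=1,\ldots,d$;*
2. *for every $\theta$, the design space $\mathcal X$ is either empty or all of $\mathbb R^d$;*
3. *for every $\theta$ and every compact region $\mathcal B\subset\mathbb R^d$ meeting $\mathcal X$, $\det F$ attains a maximum over the approximate designs on $\mathcal B\cap\mathcal X$.*

*If these conditions fail, then for some $\theta$ the supremum of $\det F$ over designs on $[-1,1]^d\cap\mathcal X$ is infinite.*

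Thus a link supports unrestricted *po* models exactly when $\mathbf 1$ is balanced on every circuit. It supports unrestricted models with an *npo* factor exactly when it satisfies Theorem 4.1.

### 5.2 Links for ordinal responses

For ordered categories it is natural to compare, at each cut point, an interval just below the cut with an interval just above it. An *interval link* has the logits
$$
\{l_k,\ldots,k\}\,|\,\{k+1,\ldots,r_k\},\qquad 1\le l_k\le k<r_k\le J.
$$
There are $((J-1)!)^2$ such links, including the adjacent-categories, continuation-ratio and cumulative links. We call $\{l_k,\ldots,r_k\}$ the *window* of logit $k$. Logits $k<k'$ *overlap* if each window straddles the other's cut point, that is, if $l_{k'}\le k$ and $r_k\ge k'+1$.

**Theorem 5.2.** *Every interval link is identifiable. Furthermore:*

1. *$\Lambda=\mathbb R^{J-1}$ if and only if no two logits overlap.*
2. *$\mathbf 1\in\Lambda$ if and only if any two overlapping logits have the same window. In that case, $\Lambda$ consists of the vectors with $v_k=v_{k'}$ whenever logits $k$ and $k'$ have the same window.*

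For $J=4$, of the 36 interval links, 15 admit arbitrary slopes, 10 more admit proportional odds, and 11 admit neither.

**Example 5.1. Trauma clinical trial.** For the cumulative *npo* model fitted by Bu et al. (2020), the design space of nonnegative doses is approximately $[0,4.942)$. At its right endpoint the first two logits cross and $\pi_2$ has a simple zero. As in the proof of Theorem 5.1, $\det F$ is unbounded, so no D-optimal design exists on this interval. Their design on the four doses used in the trial is unaffected.

Suppose the odds of death and of good recovery are of primary interest. The link
$$
1|2345,\quad 2|3,\quad 3|4,\quad 1234|5
$$
retains both and has $\Lambda=\{v:v_1=v_4\}$. It therefore allows three free slopes per factor without restricting the dose. In contrast, consider
$$
1|23,\quad 12|34,\quad 23|45,\quad 34|5.
$$
Consecutive logits overlap and have different windows, and the proof of Theorem 5.2 gives $\Lambda=\{0\}$. This link lies between the adjacent-categories and cumulative links, yet it has no nonzero admissible slope. $\Box$

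## 6 Discussion

Proportional odds is usually motivated by a latent variable or by parsimony. For cumulative logits it is also the weakest constraint on slopes that guarantees an unrestricted design space. Theorems 3.1 and 3.2 supply the corresponding constraint for every identifiable link, and it can be computed before any data are collected.

The guarantee concerns all feasible intercepts and all factor levels. A model with slopes outside $\Lambda$ can still be useful for particular parameter values on a limited region, as in the trauma trial.

We have not characterized identifiability itself outside the classes of Theorems 4.1 and 5.2. Theorem 3.1 also relies on the logit scale, and for other link functions we have only Remark 4.2. A further question is which links have a concave log-likelihood.

## Appendix: Proofs

### A.1 Notation and tools

For a subsystem $(K,S)$, let $M_{K,S}$ and $N_{K,S}$ be the matrices of Section 2 formed from the restricted vectors. In $N_{K,S}(\pi)$, the vector $\pi$ is positive on $S$ and its scale is irrelevant. We write $t_k=e^{\eta_k}$ and
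$$
\partial_v=\sum_kv_kt_k\frac{\partial}{\partial t_k},
$$
which is the derivative in direction $v$ in the coordinates $\eta$. Products and quotients of vectors are coordinatewise. Vectors on subsets of categories are extended by zeros when needed.

We use the theorem of Rado (1942): finitely many finite sets of vectors have linearly independent representatives if and only if every $s$ of the sets span a space of dimension at least $s$. For rational vectors, this can be decided in polynomial time by matroid intersection (Edmonds, 1970).

Two elementary facts will be used repeatedly.

**(F1)** If a subspace of $\mathbb R^S$ of dimension at least two contains a positive vector $\pi$, then $\pi=\pi'+\pi''$, where $\pi',\pi''$ are nonzero, nonnegative vectors of the subspace, each with a zero coordinate. To see this, intersect the nonnegative orthant with a two-dimensional subspace through $\pi$ and take the extreme rays.

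**(F2)** If a nonzero $\pi'\ge0$ satisfies $a_k^T\pi'=e^{\eta_k}b_k^T\pi'$, then either logit $k$ survives on the support of $\pi'$ and has the value $\eta_k$ there, or both $a_k$ and $b_k$ vanish on that support.

### A.2 Circuits and balanced vectors

Call a subsystem *independent* if $N_{K,S}(\pi)$ has full row rank for some $\pi$. This then holds on an open set of full measure. The next lemma is a case of the geometric description of Dilworth truncation (Lovász, 1977). We include a short proof.

**Lemma A.1.** *A subsystem $(K,S)$ is independent if and only if $\rho(K',S)>|K'|$ for every nonempty $K'\subseteq K$. Hence the circuits are the minimal dependent subsystems on each $S$.*

*Proof.* The rows of $M_{K',S}(\eta(\pi))$ lie in the span of the vectors $a_k,b_k$, $k\in K'$. They are orthogonal to $\pi$, whereas the $a_k$ are not. So their rank is at most $\rho(K',S)-1$, which proves necessity.

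Conversely, let $K$ be minimal dependent, let $n=|K|$, and let $V$ be the span of its vectors. We show that $\dim V\le n$. Choose $\pi$ at which all proper subsets of the rows of $N=N_{K,S}$ are independent. Near $\pi$ the rank is constantly $n-1$, so $\eta_K$ maps a neighborhood of $\pi$ submersively onto a hypersurface in $\mathbb R^K$. The left kernel of $M=M_{K,S}(\eta(\pi))$ is spanned by a vector $\ell$ with no zero entry.

If $\pi'\in\ker M$ is near $\pi$, then $\eta_K(\pi')=\eta_K(\pi)$. By (2), the normal to the hypersurface at this point is spanned by $(\ell_ka_k^T\pi')_k$. Hence $a_k^T\pi'=c\,a_k^T\pi$ for a single constant $c$, and then also $b_k^T\pi'=c\,b_k^T\pi$. It follows that $\ker M\subseteq\mathbb R\pi+V^\perp$. Comparing dimensions gives $|S|-n+1\le1+|S|-\dim V$. $\Box$

**Lemma A.2.** *Let $(K,S)$ be a circuit.*

(a) *The polynomial relations among the functions $t_k(\pi)$, $k\in K$, on $S$ are the multiples of one irreducible polynomial $f_{K,S}$, in which all these variables occur.*

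(b) *If $v$ is balanced, then $v_K$ lies in the range of $N_{K,S}(\pi)$ for every $\pi$, and $f_{K,S}$ divides $\partial_vf_{K,S}$.*

(c) *If $v_K$ lies in this range for almost every $\pi$, then $v$ is balanced.*

(d) *Some vector is not balanced on $(K,S)$.*

*Proof.* Put $n=|K|$, and let $V$ be the span of the vectors of the circuit. Minimality gives $\dim V=n$.

By Lemma A.1 and the Jacobian criterion, the $n$ rational functions $t_k(\pi)$ are algebraically dependent, while any $n-1$ of them are independent. Their ideal of relations is therefore a prime of height one, hence principal, and its generator involves every variable. This proves (a).

For (b), $V$ is the direct sum of the spans $V_c$ of the classes $c$. Given $y$ as in (5), we can therefore choose $z\in\mathbb R^S$ with $u^Tz=y(c)u^T\pi$ for all $c$ and all $u\in V_c$. Then $N_{K,S}(\pi)(z/\pi)=v_K$. Differentiating the identity $f_{K,S}(t(\pi))=0$ in direction $z$ shows that $\partial_vf_{K,S}$ is again a relation.

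For (c), Rado's theorem lets us choose one of $a_k,b_k$ for each $k$ so as to obtain a basis of $V$. Interchanging $a_k$ and $b_k$, and changing the signs of $\eta_k$ and $v_k$, affects neither the hypothesis nor the conclusion. So assume that the $a_k$ form a basis, and write $b_k=\sum_lg_{kl}a_l$.

Form a digraph on $K$ with an arc $k\to l$ whenever $g_{kl}\ne0$. Every vertex has an outgoing arc. The digraph is strongly connected, since a nonempty proper set $K'$ with no leaving arc would have $\rho(K',S)=|K'|$.

With $G=(g_{kl})$, let
$$
f(t)=\det\{I-\operatorname{diag}(t)G\}.
$$
This polynomial vanishes at $t(\pi)$, because the matrix annihilates $(a_k^T\pi)_k$. By the hypothesis, $\partial_vf$ also vanishes there. Both polynomials have degree at most one in each variable, so by (a) both are constant multiples of the generator. Their constant terms are $1$ and $0$, so $\partial_vf=0$. Writing $v(C)=\sum_{k\in C}v_k$, we conclude that $v(C)=0$ whenever the principal minor $\det G_C$ is nonzero.

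We claim that $v(C)=0$ for the vertex set $C$ of every directed cycle, and argue by induction on $|C|$. If the cycle is the only permutation of $C$ along arcs, then $\det G_C\ne0$. If there is such a permutation with several cycles, the induction hypothesis applies.

In the remaining case there are two distinct Hamiltonian cycles on $C$. An arc of the second that is not in the first closes a shorter cycle with a path of the first. Decompose the union of the two Hamiltonian cycles, counted with multiplicity, into directed cycles that include this shorter one. Every vertex is covered twice, so at most one cycle of the decomposition is Hamiltonian. Hence $2v(C)$ equals $0$ or $v(C)$, and the claim follows.

Give each arc $k\to l$ the length $v_k$. All closed directed walks have length zero, so strong connectivity yields numbers $y_k$ with $y_k-y_l=v_k$ on every arc. The linear map $a_k\mapsto y_ka_k$ of $V$ then sends $b_k$ to $(y_k-v_k)b_k$. Eigenvectors in a minimal linear dependence have a common eigenvalue. The eigenvalues therefore define a function on the classes satisfying (5), which proves (c).

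Finally, the digraph contains a directed cycle. By (b) and the claim, every balanced vector satisfies the nontrivial equation given by this cycle. This proves (d). $\Box$

Call $v$ *compatible* if, for every subsystem with $|K|=|S|$ and every positive $\pi$ on $S$, the augmented matrix $(N_{K,S}(\pi),v_K)$ has linearly dependent rows.

**Lemma A.3.** *A vector is compatible if and only if it is balanced on every circuit.*

*Proof.* A subsystem with $|K|=|S|$ contains a circuit $(K',S)$. If $v$ is balanced on it, Lemmas A.1 and A.2(b) show that the rows $K'$ of the augmented matrix are dependent.

Conversely, let $v$ be compatible and let $(K,S)$ be a circuit with span $V$. Choose $S_0\subseteq S$ of size $|K|$ such that restriction to $S_0$ is injective on $V$. Then $(K,S_0)$ is a circuit with the same graph. Its matrix $N$ has rank $|K|-1$ almost everywhere, and there compatibility places $v_K$ in its range. Now apply Lemma A.2(c). $\Box$

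### A.3 Compatible vectors have bounded scores

Write $\operatorname{osc}\phi=\max_j\phi_j-\min_j\phi_j$.

**Lemma A.4.** *Let $v$ be compatible. For every nonempty $S$ and every positive $\pi$ on $S$, there is $\phi\in\mathbb R^S$ with*
$$
N_{K(S),S}(\pi)\phi=v_{K(S)},\qquad \operatorname{osc}\phi\le(2^{|S|-1}-1)\|v\|_\infty.
$$

*Proof.* We use induction on $|S|$. If $|S|=1$, then $N=0$, and compatibility gives $v_k=0$ for each $k\in K(S)$. So $\phi=0$ works.

Let $|S|\ge2$, and put $c=(2^{|S|-2}-1)\|v\|_\infty$ and $\eta=\eta(\pi)$. The equation for logit $k$ can be written as
$$
(a_k-e^{\eta_k}b_k)^T(\pi\phi)=v_k\,a_k^T\pi. \tag{8}
$$
For fixed $\eta$, this is linear in the pair $(\pi,\pi\phi)$.

Suppose $K_0\subseteq K(S)$ and $\dim\ker M_{K_0,S}(\eta)\ge2$. Decompose $\pi=\pi'+\pi''$ in this kernel by (F1). The induction hypothesis, applied on the supports of $\pi'$ and $\pi''$, provides solutions $\phi'$ and $\phi''$ of oscillation at most $c$. Each may be shifted by an arbitrary constant. Put
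$$
\phi=(\pi'\phi'+\pi''\phi'')/\pi.
$$
By (F2) and linearity, $\phi$ satisfies (8) for all $k\in K_0$.

If $N_{K(S),S}(\pi)$ has rank at most $|S|-2$, take $K_0=K(S)$ and shift $\phi',\phi''$ into $[0,c]$. Then $\operatorname{osc}\phi\le c$.

Otherwise the rank is $|S|-1$. Choose a basis of rows $K_0\cup\{k\}$, with $|K_0|=|S|-2$. The numbers $a_k^T\pi'$ and $b_k^T\pi'$ are not both zero, since the common kernel of the basis rows is spanned by $\pi$. Shift $\phi'$ so that
$$
a_k^T(\pi'\phi')=v_k\,a_k^T\pi',\qquad b_k^T(\pi'\phi')=0.
$$
This is possible. If $k$ survives on the support of $\pi'$, its equation there makes the two requirements equivalent. If it does not survive, one requirement is vacuous. Shift $\phi''$ in the same way. Then $\phi$ also satisfies (8) for $k$.

For each of $\phi'$ and $\phi''$, some weighted mean of its entries equals $0$ or $v_k$. All their entries therefore lie in $[\min(0,v_k)-c,\ \max(0,v_k)+c]$. Thus $\operatorname{osc}\phi\le2c+|v_k|$, which gives the stated bound.

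For any other $l\in K(S)$, apply compatibility to $K_0\cup\{k,l\}$. It shows that row $l$ of the augmented matrix is a combination of the basis rows. So the equation for $l$ holds as well. $\Box$

### A.4 Admissible vectors are compatible

The idea is to pass invariance from the link to smaller sets of categories, one logit at a time, until a given dependence appears as part of the boundary of a feasible set.

A *sublink* is an independent subsystem with $|K|=|S|-1$. We allow $K=\emptyset$ and $|S|=1$. Let $\mu(\eta)\in\mathbb R^S$ be the vector of signed maximal minors of $M_{K,S}(\eta)$. It lies in the kernel of this matrix, and its entries are polynomials of degree at most one in each $t_k$. Put
$$
\mathcal E(K,S)=\{\eta\in\mathbb R^K:\ \text{the }\mu_j(\eta)\text{ are all positive or all negative}\}.
$$
This nonempty open set is the image of those $\pi$ at which $N_{K,S}(\pi)$ has full row rank. Fix $v$, and call the sublink *invariant* if the closure of $\mathcal E(K,S)$ is preserved by all translations $\tau v_K$. We omit the subscript on $v$ when it is clear.

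**Lemma A.5.** *Let $(K,S)$ be an invariant sublink and $k\in K$. Suppose that $S=T\sqcup R$ and $K\setminus\{k\}=K_T\sqcup K_R$, where $(K_T,T)$ and $(K_R,R)$ are sublinks, and $a_l,b_l$ vanish on $T$ for all $l\in K_R$. Then:*

(a) *if $k$ survives on $T$, the rows of $(N_{K_T\cup\{k\},T}(\pi),v)$ are dependent for every $\pi$;*

(b) *$(K_T,T)$ is invariant.*

*Proof.* Let $\xi=\eta_{K\setminus\{k\}}$ range over $\Omega=\mathcal E(K_T,T)\times\mathcal E(K_R,R)$. The matrix $M_{K\setminus\{k\},S}(\xi)$ is block triangular, with diagonal blocks of full row rank. Its two-dimensional kernel contains a probability vector $u(\xi)$ with support $T$, and also a vector that is positive on $R$. The kernel thus meets the closed simplex in a segment with endpoints $u(\xi)$ and $z(\xi)$, whose interior points are positive. Here $u$ is smooth and $z$ is continuous.

Append the rows $a_k^T$ and $b_k^T$ to this matrix. The resulting determinant is analytic in $\xi$. It is not identically zero: at a point $\pi$ of full rank for $(K,S)$, the rows of $M_{K,S}$ span $\pi^\perp$, which does not contain $b_k$. Let $\Omega_0$ be the dense open subset of $\Omega$ on which the determinant is nonzero.

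For $\xi\in\Omega_0$, the pairs $(a_k^Tu,b_k^Tu)$ and $(a_k^Tz,b_k^Tz)$ are linearly independent. So the section of $\mathcal E(K,S)$ over $\xi$ is the nonempty open interval with endpoints
$$
h(\xi)=\log\frac{a_k^Tu(\xi)}{b_k^Tu(\xi)}\qquad\text{and}\qquad\log\frac{a_k^Tz(\xi)}{b_k^Tz(\xi)}.
$$
These are distinct, continuous functions on $\Omega_0$ with values in $[-\infty,\infty]$. Hence, over $\Omega_0$, sections of the closure of $\mathcal E(K,S)$ are the closures of these intervals. Invariance now gives
$$
h(\xi+\tau v)=h(\xi)+\tau v_k\qquad\text{for small }|\tau|. \tag{9}
$$

If $k$ survives on $T$, then $h$ is finite. Differentiating (9) shows that the derivative of $\log u_T(\xi+\tau v)$ at $\tau=0$ solves $N_{K_T\cup\{k\},T}(u_T)\phi=v$. The augmented matrix therefore has rank at most $|T|-1$ on a nonempty open subset of the simplex on $T$. Its minors are rational functions, so (a) follows.

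For (b), fix $\xi\in\Omega_0$. Let $\nu(\tau)$ be the vector of signed maximal minors of the matrix with rows $M_{K\setminus\{k\},S}(\xi+\tau v)$ and, in position $k$, the row
$$
\{b_k^Tu(\xi)\}\,a_k^T-e^{\tau v_k}\{a_k^Tu(\xi)\}\,b_k^T.
$$
As $\eta_k$ tends to $h(\xi)$ within the section, suitable positive multiples of $\mu((\xi,\eta_k)+\tau v)$ tend to $\nu(\tau)$. This includes the case of infinite $h(\xi)$. By invariance, $\nu_i(\tau)\nu_j(\tau)\ge0$ for all $i,j$ and all real $\tau$.

For small $|\tau|$, equation (9) shows that $\nu(\tau)$ is a nonzero multiple of $u(\xi+\tau v)$. By analyticity, $\nu_R$ vanishes identically, and each $\nu_j$ with $j\in T$ has only isolated zeros. Likewise, $M_{K_T,T}(\xi_{K_T}+\tau v)$ has full row rank except at isolated $\tau$.

For all remaining $\tau$, the kernel of this last matrix is spanned by $\nu_T(\tau)$, whose entries are nonzero and of one sign. Thus $\xi_{K_T}+\tau v\in\mathcal E(K_T,T)$ for a dense set of $\tau$. Since $\Omega_0$ is dense in $\Omega$, (b) follows. $\Box$

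**Lemma A.6.** *If the whole link is an invariant sublink, then $v$ is compatible.*

*Proof.* Suppose that $|K^*|=|S^*|$ and that $(N_{K^*,S^*}(\pi^*),v)$ has independent rows, where $\pi^*$ is a probability vector with support $S^*$. Then $N_{K^*,S^*}(\pi^*)$ has rank $|S^*|-1$. Among the invariant sublinks $(K,S)$ with $K\supseteq K^*$ and $S\supseteq S^*$, choose one with $|S|$ smallest.

If $K=K^*$, then $S\setminus S^*$ is a single category. Choose $k$ so that the other rows of $N_{K^*,S^*}(\pi^*)$ are independent. Lemma A.5(a), with $T=S^*$ and $K_R=\emptyset$, gives a contradiction.

So there is $k\in K\setminus K^*$. Let $Z\subseteq\mathbb R^K$ consist of those $\eta$ for which, for some subsystem $(K',T)$ with $K'\subseteq K$ and $|K'|\ge|T|$, the vector $\eta_{K'}$ is attained by a positive vector on $T$. The simplex on $T$ has dimension less than $|K'|$, so $Z$ is a null set.

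The map $\eta_K$ is a local diffeomorphism on a dense open subset of the simplex on $S$. We may therefore choose positive probability vectors $\pi^{(n)}\to\pi^*$ on $S$ such that $N_{K,S}(\pi^{(n)})$ has full row rank and $\eta^{(n)}=\eta_K(\pi^{(n)})\notin Z$.

Apply (F1) to $\pi^{(n)}$ in the two-dimensional kernel of $M_{K\setminus\{k\},S}(\eta^{(n)})$. One summand, $u^{(n)}\le\pi^{(n)}$, has total mass at least $1/2$. Along a subsequence, it has a constant support $T\subsetneq S$ and converges. The limit is nonzero and supported in $S^*$. It lies in the kernel of $M_{K^*,S^*}(\eta(\pi^*))$, because the logits in $K^*$ are continuous at $\pi^*$. Hence it is a positive multiple of $\pi^*$, and $T\supseteq S^*$.

Fix one $n$ in the subsequence. Put $R=S\setminus T$, let $K_T$ consist of the logits of $K\setminus\{k\}$ that survive on $T$, and let $K_R$ contain the others. Then $K^*\subseteq K_T$.

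By (F2), the vectors of the logits in $K_R$ vanish on $T$. So the rows of $M_{K_R,R}(\eta^{(n)})$ are independent and annihilate $\pi^{(n)}_R$, which gives $|K_R|\le|R|-1$. Also by (F2), $u^{(n)}$ attains $\eta^{(n)}_{K_T}$ on $T$. Since $\eta^{(n)}\notin Z$, we have $|K_T|\le|T|-1$. As $|K_T|+|K_R|=|S|-2$, both bounds are equalities. In particular, $(K_R,R)$ is a sublink.

A kernel vector of $M_{K_T,T}(\eta^{(n)})$, extended by zeros, lies in the span of $u^{(n)}$ and $\pi^{(n)}$. It vanishes on $R$, so it is a multiple of $u^{(n)}$. Thus $(K_T,T)$ is also a sublink. It is invariant by Lemma A.5(b), contradicting the minimality of $|S|$. $\Box$

### A.5 Proofs of the theorems

**Proof of Theorem 3.1.** For an identifiable link, $\mathcal E$ is the set $\mathcal E(K,S)$ of the whole link. Lemmas A.6 and A.3 show that invariance of its closure implies condition 2. In particular, 1 implies 2.

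Assume condition 2. Along a line $\eta+\tau v$ in $\mathcal E$, the score $d\log\pi/d\tau$ solves $N\phi=v$ and has mean zero under $\pi$. Solutions of this equation are unique up to an additive constant. By Lemmas A.3 and A.4, the score has oscillation at most $(2^{J-1}-1)\|v\|_\infty$. Its variance is $v^TUv$, which proves 3 with the stated bound.

The score is itself bounded, so $\pi$ stays in a compact subset of the open simplex on bounded intervals of $\tau$. The line therefore cannot leave $\mathcal E$, which proves 1.

It remains to show that 3 fails when $v\notin\Lambda$. By what has been proved, the closure of $\mathcal E$ is then not invariant. So a nonempty open set of lines parallel to $v$ meet both $\mathcal E$ and its exterior. Since $\mathcal E$ is connected, we may fix the sign of $\mu$ so that $\mathcal E=\{\eta:\mu(\eta)>0\}$.

Consider the irreducible factors of $\mu_1,\ldots,\mu_J$ in $\mathbb R[t]$, up to constant multiples. Let $\Sigma$ be the union of the sets $\{f=g=0\}$ for distinct factors $f,g$, and the sets $\{f=\partial_vf=0\}$ for factors $f$ not dividing $\partial_vf$. Common zero sets of coprime polynomials have codimension at least two. So almost every line parallel to $v$ avoids $\Sigma$.

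Choose such a line that meets $\mathcal E$ and its exterior. Let $\eta^*$ be a finite endpoint of an interval in which it meets $\mathcal E$. Some factor $f$ vanishes at $\eta^*$. If $f$ divided $\partial_vf$, then $\partial_vf=\lambda f$ for a constant $\lambda$, and $f$ would vanish along the whole line. This is impossible, since $f\ne0$ on $\mathcal E$. Consequently,
$$
f=0,\quad\partial_vf\ne0,\quad\text{and no other factor vanishes at }\eta^*. \tag{10}
$$

Let $R=\{j:f\text{ divides }\mu_j\}$. No $\mu_j$ is divisible by $f^2$, because it has degree at most one in each variable. If $R$ contained every category, $\mu/f$ would be a kernel vector of $M(\eta^*)$ with nonzero entries of one sign. This would give $\eta^*\in\mathcal E$. So $R$ is a nonempty proper subset of the categories.

It follows that $\pi=\mu/\mathbf 1^T\mu$ extends analytically through $\eta^*$. For $j\in R$, the probability $\pi_j$ has a simple zero there along the line. Thus, as $\tau\to0$ from the feasible side,
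$$
v^TU(\eta^*+\tau v)v\ \ge\ \frac{(d\pi_j/d\tau)^2}{\pi_j}\ \longrightarrow\ \infty. \tag{11}
$$
$\Box$

**Proof of Theorem 3.2.** Necessity follows from Theorem 3.1. For sufficiency, let $v\notin\Lambda$, and take $\eta^*$, $f$ and $R$ as in (10). Let $S$ be the complement of $R$. Near $\eta^*$, the equation $f=0$ defines a smooth hypersurface $H$ of dimension $J-2$. On $H$, the kernel vector $\mu$ is nonnegative with support $S$.

By (F2), the vectors of the logits outside $K(S)$ are supported in $R$. Identifiability allows at most $|R|-1$ such logits, so $|K(S)|\ge|S|$. The projection of $H$ to the coordinates $K(S)$ has dimension at least $|K(S)|-1$, and it lies in the image of the simplex on $S$. Thus the generic rank of $N_{K(S),S}$ is at least $|K(S)|-1$ and at most $|S|-1$. Its rows therefore have exactly one linear relation, up to scale, and there is exactly one circuit $(K,S)$.

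The irreducible polynomial $f_{K,S}$ vanishes on $H$, so it is a constant multiple of $f$. By (10) and Lemma A.2(b), $v$ is not balanced on this circuit.

Next choose $j\in R$ and a variable $t_k$ occurring in $f$. For $i\in R$, neither $\mu_i/f$ nor $\mu_j/f$ involves $t_k$. For $i\in S$, the reduced denominator of $\mu_i/\mu_j$ contains $f$, so this ratio depends on $t_k$. Hence $S=S(j,k)$.

For the complexity statement, use Lemma A.1 and Rado's theorem. A subsystem is independent exactly when, for each of its logits, the family of pairs $\{a_l,b_l\}$ with that logit's pair repeated has independent representatives. So independence is decidable in polynomial time.

A category $i\ne j$ lies in $S(j,k)$ exactly when replacing logit $k$ by $i|j$ gives an independent system. A dependent set $K(S)$ contains a unique circuit exactly when deleting some logit makes it independent, and the circuit then consists of all such logits. Its classes, and the solutions of (5), are found by Gaussian elimination. $\Box$

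**Proof of Theorem 4.1.** For each $k$, draw $i_k\in A_k$ and $j_k\in B_k$ from the two probability vectors described after (2), all draws being independent. By multilinearity, $\delta(\pi)=\mathrm E\,\varepsilon$, where $\varepsilon$ is the determinant of the first $J-1$ columns of the incidence matrix with rows $(e_{i_k}-e_{j_k})^T$.

We have $\varepsilon=\pm1$ if the edges $\{i_k,j_k\}$ form a spanning tree on the categories, and $\varepsilon=0$ otherwise. With (3), this proves (6). Every selection of edges has positive probability, so equality at one $\pi$ forces every selection to be a tree.

Every selection is a tree if and only if condition 2 holds. Indeed, the vertex set of a cycle, including a loop, violates condition 2. Conversely, a violating set $S$ permits a selection with $|S|$ edges inside $S$.

Suppose every selection is a tree, and change one $i_k$ to $i_k'$. After edge $k$ is deleted, both $i_k$ and $i_k'$ lie in the component not containing $j_k$. So $e_{i_k}-e_{i_k'}$ is a combination of the other rows, and $\varepsilon$ is unchanged. The same holds for a change of $j_k$. Thus $\varepsilon$ is constant, and conditions 2, 3 and 4 are equivalent.

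These conditions give identifiability, since $\delta=\pm1$. They also make every $v$ compatible, since no subsystem has $|K|=|S|$. By Lemma A.3 and Theorem 3.1, condition 5 holds. In turn, 5 gives $\Lambda=\mathbb R^{J-1}$ and hence 1.

Now assume 1. By Sard's theorem, almost every $\eta$ is the image of a point where $N$ has full rank. The whole link is thus a sublink that is invariant for every $v$. By Lemmas A.6, A.3 and A.2(d), there is no circuit. A set with $|K(S)|\ge|S|$ would carry a circuit, so 2 holds.

Finally, under these conditions each $\mu_j$ is an affine function of $t_k$ that is positive for all $t_k>0$. Hence $\partial\log\mu_j/\partial\eta_k\in[0,1]$. The $k$th diagonal entry of $U$ is the variance of these numbers under $\pi$, so it is at most $1/4$. $\Box$

**Proof of Theorem 5.1.** Condition 1 implies 2 by the definition of $\Lambda$. Under 2, the one-point information matrices depend continuously on $x\in\mathcal B$. Their convex hull is compact, which gives 3.

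Suppose that 1 fails, say $v\in W_1\setminus\Lambda$. With $\eta^*$ as in (10), take $\beta_0=\eta^*$, $\beta_1=v$, and all other slopes zero. The set $[-1,1]^d\cap\mathcal X$ contains $d+1$ affinely independent points. The uniform design on them has a positive definite information matrix $F_0$.

The one-point information matrix $F_x$ contains $U(\eta^*+x_1v)$ as its intercept block. By (11), its trace tends to infinity as $x_1\to0$ from the feasible side. Therefore
$$
\det(F_0+F_x)\ge\det F_0\,\{1+\operatorname{tr}(F_0^{-1}F_x)\}\longrightarrow\infty.
$$
Mixing the two designs with equal weights proves the last assertion, and shows that 3 fails. $\Box$

**Proof of Theorem 5.2.** Put $\gamma_k=\pi_1+\cdots+\pi_k$ and $\gamma_0=0$. The logit equations are
$$
\gamma_k=\frac{\gamma_{l_k-1}+t_k\gamma_{r_k}}{1+t_k},\qquad k=1,\ldots,J-1.
$$
The difference of two solutions satisfies the same equations and vanishes at $0$ and $J$. If its maximum is attained at an interior index $k$, it is also attained at $r_k>k$, and eventually at $J$. The same applies to its minimum. So the difference is zero, and the link is identifiable.

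Let logit $k$ survive on $S$. Its cut point lies in a gap between consecutive elements $s\le k<s'$ of $S$, with $s\in A_k$ and $s'\in B_k$. Its restriction is an interval logit on $S$ at that gap. Two surviving logits in the same gap must overlap. Thus, if no logits overlap, $|K(S)|\le|S|-1$ for all $S$.

Conversely, overlapping logits $k<k'$ both reduce to $\{k\}|\{k'+1\}$ on $S=\{k,k'+1\}$. This circuit forces $v_k=v_{k'}$ on $\Lambda$. Together with Theorem 4.1, this proves statement 1.

Suppose that overlapping logits always have the same window. Surviving logits in the same gap of any $S$ then have identical restrictions. Logits in distinct gaps are independent, since they extend to an interval link on $S$. So the only circuits are pairs with identical restrictions. Logits with the same window always overlap, and Theorem 3.1 gives the stated form of $\Lambda$.

Finally, suppose that $k<k'$ overlap and have different windows. Reversing the order of the categories if necessary, assume $l_k\ne l_{k'}$. Put $i=\max(l_k,l_{k'})-1$, so that $1\le i<k$, and put $c=k'+1$. On $S=\{i,i+1,c\}$, the logits $k$ and $k'$ reduce, in some order, to
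$$
\{i,i+1\}|\{c\}\qquad\text{and}\qquad\{i+1\}|\{c\}.
$$
Logit $i$ reduces to $\{i\}|\{i+1\}$ or to $\{i\}|\{i+1,c\}$. The vectors of any two of these three logits span $\mathbb R^S$, so the three form a circuit.

In the first case, the indicators of $\{i\},\{i+1\},\{i,i+1\}$ are minimally dependent. In the second, those of $\{i\},\{i+1,c\},\{i,i+1\},\{c\}$ are minimally dependent. Either way, logit $i$ is a loop of the graph. Hence $v_i=0$ for every $v\in\Lambda$, and $\mathbf 1\notin\Lambda$. $\Box$
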